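# A SHORT PROOF OF THE INADMISSIBILITY OF THE STEP-UP PROCEDURE FOR MULTIPLE ENDPOINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

The hypotheses $H_i:\mu_i=0$ vs $K_i:\mu_i>0$, $i=1,\dots,k$, are to be tested from a multivariate normal vector with known intraclass covariance matrix. Procedures are compared through a vector risk made up of the expected numbers of false rejections and of false acceptances. Cohen and Sackrowitz [*Ann. Statist.* **33** (2005) 145–158] deduced from a complete class theorem that step-up is inadmissible for every $k\ge2$. A direct proof is given here. Step-up is altered on three translates of one box and the change in risk is computed exactly. The theorem then reduces to the inequality $r+1/r\ge2$. The same proof works for any positive definite covariance matrix. In the intraclass case a symmetric nonrandomized improvement is also given for every $k$.

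*AMS 2000 subject classifications.* 62C15, 62J15.

*Key words and phrases.* Step-up procedure, inadmissibility, vector risk, likelihood ratio, intraclass correlation.

**1. Introduction.** Suppose $\mathbf Z\sim N_k(\boldsymbol\mu,\Sigma)$ is observed, where $k\ge2$, all $\mu_i\ge0$ and $\Sigma$ is a known intraclass matrix. For each $i$ a choice must be made between $H_i:\mu_i=0$ and $K_i:\mu_i>0$. Step-up procedures, such as those of Hochberg (1988) and Benjamini and Hochberg (1995), are a standard way to make these choices. The main result of Cohen and Sackrowitz (CS) (2005b), their Theorem 4.5, says that step-up is inadmissible even when false rejections and false acceptances are counted separately.

Their proof converts the vector risk to a scalar one and characterizes the symmetric Bayes procedures. Schur convexity gives a monotonicity property of these procedures. A complete class theorem, a result of Matthes and Truax (1967) and a passage to the limit make that property necessary for admissibility, and step-up is seen to lack it. For $k=2$ they also construct a better procedure, using conditioning, an implicitly defined cutoff, a table of sign changes and the variation diminishing property.

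In this paper we prove the theorem, for all $k$, all correlations and all strictly increasing critical values, without any of these tools. Apart from positivity and continuity of the density, we use one fact about the normal model: translating the sample point multiplies the likelihood ratio by a constant. The characterization of Bayes procedures is neither used nor reproved.

Several ideas come from earlier work. CS (2005b) found the defect of step-up that we exploit. On certain lines, a stretch with two rejections lies between stretches with none. Their construction for $k=2$ already trades double rejections for single ones. Perturbing a test by a small function supported on a box, divided by a density, is a device used by Wijsman (1958) to build similar tests. Moving the sample point along columns of $\Sigma$ is familiar from Cohen, Sackrowitz and Xu (2009) and Ghosh and Chakrabarti (2026). Our contribution is to make the trade on exact translates, with probability inversely proportional to the null density. This puts the change in risk in closed form.

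For the individual tests induced by step-up, CS (2005a) show that admissibility holds exactly when the common correlation is nonnegative. In that case an improvement must alter at least two tests, and ours alters two. Other models and two-sided alternatives are treated in CS (2007, 2008), and a smooth variant of step-up is proposed by Cohen, Kolassa and Sackrowitz (2007). We have not had access to the texts of the two 2007 papers. Our comparison is therefore with the proof in CS (2005b), and we claim no priority for the statements of the two supplementary theorems.

Section 2 fixes notation and Section 3 proves the theorem. The last two sections are supplements. Section 4 removes the intraclass assumption, and Section 5 removes the randomization.

**2. Preliminaries.** The parameter space is $\Omega=[0,\infty)^k$. The matrix $\Sigma$ is positive definite, and $f(\mathbf z|\boldsymbol\mu)$ denotes the density of $\mathbf Z$. Intraclass means that

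$$\Sigma=\sigma^2\{(1-\rho)I+\rho\mathbf 1\mathbf 1'\},\qquad -1/(k-1)<\rho<1.$$

As in CS (2005b), procedures may be randomized. If $\psi_i(\mathbf z)$ is the probability that a procedure $\boldsymbol\psi$ rejects $H_i$ at $\mathbf z$, its vector risk has components

$$R_0(\boldsymbol\psi,\boldsymbol\mu)=\sum_{i:\,\mu_i=0}E_{\boldsymbol\mu}\psi_i(\mathbf Z),\qquad R_1(\boldsymbol\psi,\boldsymbol\mu)=\sum_{i:\,\mu_i>0}\{1-E_{\boldsymbol\mu}\psi_i(\mathbf Z)\}.\tag{2.1}$$

We say that $\boldsymbol\psi^*$ *beats* $\boldsymbol\psi$ if neither component is larger for $\boldsymbol\psi^*$ at any $\boldsymbol\mu\in\Omega$, and at least one is smaller at some $\boldsymbol\mu\in\Omega$. Then $\boldsymbol\psi$ is *inadmissible*, both for (2.1) and for every risk $R_0+bR_1$ with $b>0$.

PROCEDURE 2.1 (Step-up). Fix $C_1<\dots<C_k$ and order the observations as $z_{(1)}\le\dots\le z_{(k)}$. Find the least $j$ with $z_{(j)}>C_j$, and reject the hypotheses belonging to $z_{(j)},\dots,z_{(k)}$. If there is no such $j$, reject nothing.

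Denote this procedure by $\boldsymbol\psi^{\rm SU}$. Put $c=C_{k-1}$ and

$$D=\{\mathbf z: z_1<C_k,\ z_2<C_k,\ z_i<C_1\text{ for }i\ge3\}.$$

Conditions on coordinates $i\ge3$ are void when $k=2$. On $D$ we have $z_{(j)}<C_1$ for $j\le k-2$ and $z_{(k)}<C_k$, so only $j=k-1$ can qualify. It qualifies exactly when two coordinates exceed $c$, and these can only be $z_1$ and $z_2$. Hence for $\mathbf z\in D$,

$$\boldsymbol\psi^{\rm SU}(\mathbf z)=\begin{cases}(1,1,0,\dots,0)',&\text{if }\min(z_1,z_2)>c,\\ \mathbf 0,&\text{otherwise.}\end{cases}\tag{2.2}$$

**3. Inadmissibility of step-up.** The following is Theorem 4.5 of CS (2005b).

THEOREM 3.1. *Let $k\ge2$ and let $\Sigma$ be intraclass. Then Procedure* 2.1 *is inadmissible for the vector risk* (2.1).

PROOF. Let $d=(C_k-C_{k-1})/2$ and

$$\mathbf h=(d,-d,0,\dots,0)',\qquad A=(c,c+d)^2\times(C_1-1,C_1)^{k-2}.$$

The boxes $A$, $A+\mathbf h$ and $A-\mathbf h$ are disjoint and lie in $D$. Also $z_2<c$ on $A+\mathbf h$ and $z_1<c$ on $A-\mathbf h$. By (2.2), step-up rejects exactly $H_1$ and $H_2$ on $A$, and rejects nothing on $A\pm\mathbf h$.

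The boxes are bounded, so there is an $\varepsilon>0$ with $f(\mathbf z|\mathbf 0)\ge\varepsilon$ on all three. Let $\boldsymbol\psi^*$ follow step-up, except that in these boxes, with probability $\varepsilon/f(\mathbf z|\mathbf 0)$, it instead

- rejects nothing, if $\mathbf z\in A$;
- rejects $H_1$ alone, if $\mathbf z\in A+\mathbf h$;
- rejects $H_2$ alone, if $\mathbf z\in A-\mathbf h$.

Fix $\boldsymbol\mu\in\Omega$. The likelihood ratio

$$\ell(\mathbf z)=f(\mathbf z|\boldsymbol\mu)/f(\mathbf z|\mathbf 0)=\exp(\boldsymbol\mu'\Sigma^{-1}\mathbf z-\boldsymbol\mu'\Sigma^{-1}\boldsymbol\mu/2)$$

satisfies $\ell(\mathbf z\pm\mathbf h)=r^{\pm1}\ell(\mathbf z)$, where, since $\Sigma\mathbf h=\sigma^2(1-\rho)\mathbf h$,

$$r=\exp(\boldsymbol\mu'\Sigma^{-1}\mathbf h)=\exp\left\{\frac{d(\mu_1-\mu_2)}{\sigma^2(1-\rho)}\right\}.\tag{3.1}$$

The probability that $\mathbf Z$ falls in $A$ and step-up is overruled is $M=\varepsilon\int_A\ell(\mathbf z)\,d\mathbf z>0$. By translation, the corresponding probabilities for $A+\mathbf h$ and $A-\mathbf h$ are $Mr$ and $M/r$. Thus the differences $\Delta_i=E_{\boldsymbol\mu}(\psi_i^*-\psi_i^{\rm SU})$ are

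$$\Delta_1=M(r-1),\qquad \Delta_2=M(1/r-1),\qquad \Delta_i=0\quad(i\ge3).\tag{3.2}$$

By (3.1) and $r+1/r\ge2$,

$$\operatorname{sgn}\Delta_1=-\operatorname{sgn}\Delta_2=\operatorname{sgn}(\mu_1-\mu_2),\qquad \Delta_1+\Delta_2\ge0.\tag{3.3}$$

Now compare the risks. If $\mu_1=\mu_2=0$, neither component changes. If $\mu_1>0=\mu_2$, then $\Delta_1>0>\Delta_2$, so both $R_1$ and $R_0$ strictly decrease. The same holds, with the indices exchanged, if $\mu_2>0=\mu_1$. If both means are positive, $R_0$ is unchanged and $R_1$ decreases by $\Delta_1+\Delta_2\ge0$. Hence $\boldsymbol\psi^*$ beats step-up. □

**4. Arbitrary covariance matrices.** Permutation invariance of the model plays no essential part above. For a general $\Sigma$ only the box and the shift need adjusting.

THEOREM 4.1. *Theorem* 3.1 *holds for every known positive definite $\Sigma$.*

PROOF. Let $\sigma_1,\sigma_2$ be the standard deviations of $Z_1,Z_2$, and let $\rho_{12}<1$ be their correlation. For $\lambda>0$ put $\mathbf h=\lambda\Sigma(1/\sigma_1,-1/\sigma_2,0,\dots,0)'$, so that

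$$h_1=\lambda\sigma_1(1-\rho_{12})>0,\qquad h_2=-\lambda\sigma_2(1-\rho_{12})<0.$$

Choose $\lambda$ small enough that $|h_1|,|h_2|\le d$, and take

$$A=\{\mathbf z: c<z_i<c+|h_i|\text{ for }i=1,2;\ \ C_1-1<z_i+|h_i|<C_1\text{ for }i\ge3\}.$$

Again $A$ and $A\pm\mathbf h$ are disjoint bounded subsets of $D$, with $z_2<c$ on $A+\mathbf h$ and $z_1<c$ on $A-\mathbf h$. Define $\boldsymbol\psi^*$ as before. Then (3.2) holds with

$$r=\exp(\boldsymbol\mu'\Sigma^{-1}\mathbf h)=\exp\{\lambda(\mu_1/\sigma_1-\mu_2/\sigma_2)\}.$$

So $\Delta_1+\Delta_2\ge0$ always, and the signs in (3.3) are correct whenever $\mu_1\mu_2=0$. The last paragraph of the proof of Theorem 3.1 uses nothing more. □

**5. A nonrandomized procedure which beats step-up.** The complete class of CS (2005b) consists of symmetric (permutation equivariant) nonrandomized procedures. An improvement of this kind can also be written down for every $k$. The construction is a local version of the one in their Section 5, with monotonicity of $\cosh$ in place of the variation diminishing property.

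THEOREM 5.1. *Let $k\ge2$ and let $\Sigma$ be intraclass. Then step-up is beaten by a symmetric nonrandomized procedure.*

PROOF. Put $X=(Z_1-Z_2)/2$, $Y=(Z_1+Z_2)/2$ and $a=(C_k-C_{k-1})/5$, and consider the event

$$B=\{c+a<Y<c+2a,\ \ Z_i<C_1-2a\text{ for }i\ge3\}.$$

The variable $X$ is uncorrelated with $(Y,Z_3,\dots,Z_k)$, and so is independent of $B$. Its density $g$ under $\boldsymbol\mu=\mathbf 0$ is even and decreasing in $|x|$. Hence there is an $\alpha\in(0,a)$ such that $J_0=(-\alpha,\alpha)$ and $J_1=(2a,3a)$ have the same probability $q$ under $g$.

The smaller and larger of $Z_1,Z_2$ are $Y-|X|$ and $Y+|X|$. So by (2.2), on $B$ step-up rejects exactly $H_1$ and $H_2$ if $X\in J_0$, and rejects nothing if $|X|\in J_1$. Alter it on $B$ to reject nothing if $X\in J_0$, $H_1$ alone if $X\in J_1$, and $H_2$ alone if $-X\in J_1$.

Under $\boldsymbol\mu$ the density of $X$ is $\kappa e^{sx}g(x)$, where $s=(\mu_1-\mu_2)/\{\sigma^2(1-\rho)\}$ and $\kappa>0$ does not depend on $x$. Let $U$ and $V$ be independent, with densities $g/q$ on $J_0$ and on $J_1$, respectively. With $K=\kappa qP_{\boldsymbol\mu}(B)>0$, the probabilities of rejecting $H_1$ and $H_2$ change by

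$$\Delta_1=K\,E(e^{sV}-e^{sU}),\qquad \Delta_2=K\,E(e^{-sV}-e^{-sU}),\tag{5.1}$$

and the other rejection probabilities do not change. Since $V>|U|$, both $\Delta_1$ and $-\Delta_2$ have the sign of $s$, and

$$\Delta_1+\Delta_2=2K\,E(\cosh sV-\cosh sU)\ge0.$$

Thus (3.3) holds, and the altered procedure beats step-up.

The alteration treats indices $1,2$ symmetrically, and likewise indices $3,\dots,k$. Wherever it applies, $\min(Z_1,Z_2)>c-2a>Z_i$ for all $i\ge3$, so $Z_1$ and $Z_2$ are the two largest coordinates. Its analogues for the $\binom k2$ pairs of indices therefore act on disjoint sets. Make all of them at once. The resulting procedure is symmetric and nonrandomized, and it beats step-up because the changes in risk add. □

The comparisons in this paper concern only the risk (2.1). We do not claim that the improved procedures are admissible, or that they preserve a given bound on the familywise error rate or the false discovery rate.
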